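\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Shapley Value Fairness with Limited Money:\\ One, Two, and Many Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When divisible items are shared among agents with concave valuations, \emph{Shapley value fairness} asks that each agent receive her Shapley value in the welfare maximization game. Unlimited monetary transfers achieve this exactly. With no money, Bei, Lu, Wu and Zhou showed that the worst-case approximation ratio for $n$ agents is $\Theta(\ln n)$. We ask what a small amount of money can do. Given a subsidy of $\eps\le 1$ times the optimal welfare, ratio $1/\eps$ is obtained by paying cash and ignoring the items.

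Whether one can do better depends on the number of items. Over all population sizes, the worst-case ratio for one item is exactly $W(1/\eps)$, where $W$ is the Lambert function, and the same holds for separable valuations on any number of items. As $\eps\to0$ this grows like $\ln(1/\eps)$, while the ratio for two items is $\Theta(\ln^2(1/\eps))$. For three or more items it is exactly $1/\eps$. Indeed, with three items, a group that adds nothing to the optimal welfare, and can produce almost none of it alone, may hold almost all of the Shapley value.

Such instances need many agents. For every fixed number $m\ge3$ of items and a vanishing subsidy $\eps=1/\ln n$, we show that the worst-case ratio for $n$ agents is $(\ln n)^{1-2/m}$, up to powers of $\ln\ln n$.
\end{abstract}

\section{Introduction}

If valuations measure what agents produce from resources, it is reasonable to tie an agent's entitlement to her contribution. Moulin~\cite{moulin} did so through the Shapley value~\cite{shapley} of the game in which a coalition is worth the largest welfare it can obtain from all the resources. His rule allocates efficiently and settles the differences in money. Bei, Lu, Wu and Zhou~\cite{blwz} kept this benchmark, named it \emph{Shapley value fairness} (SVF), and removed the money. They proved that $n$ agents with concave valuations can always be given a $1/(\ln n+1)$ fraction of their Shapley values, and that a logarithmic loss occurs even with one item and linear valuations.

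Many institutions lie between these extremes: they distribute resources in kind and also hold a small cash reserve. Consider a computing center with one machine and three laboratories, as in Figure~\ref{fig:example}. Moulin's rule gives the machine to A and moves $10$ units of money. Without money, the best possible guarantee is two thirds of each Shapley value. A reserve of $5$ units, combined with a suitable split of the machine, pays all three Shapley values in full.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|ccc|}
\hline
Laboratory & A & B & C\\
\hline
Value of the whole machine & 36 & 18 & 6\\
Shapley value & 26 & 8 & 2\\
\hline
Unlimited transfers & $(1,-10)$ & $(0,8)$ & $(0,2)$\\
No money & $(13/27,0)$ & $(8/27,0)$ & $(6/27,0)$\\
Subsidy of 5 & $(13/18,0)$ & $(5/18,3)$ & $(0,2)$\\
\hline
\end{tabular}
\caption{One item with linear valuations. Each pair lists a share of the item and a payment.}
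\label{fig:example}
\end{figure}

How much money does Shapley value fairness need in general? Suppose the reserve is an $\eps$ fraction of the optimal welfare. The Shapley values sum to the optimal welfare, so cash alone gives approximation ratio $1/\eps$. Together with~\cite{blwz}, this yields $\min\{1/\eps,\ln n+1\}$, and we know of no better previous bound for concave valuations. The question is whether items and money together can do substantially better than each does alone.

\subsection{Our Results}

Table~\ref{tab:results} gives the answer. The results also hold, up to a factor $1+\eps$, when the money is raised from the agents themselves (Lemma~\ref{lem:transfers}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & Any number of agents & $n$ agents, $\eps=1/\ln n$ & Theorem\\
\hline
One item, or separable & exactly $W(1/\eps)$ & $O(\ln\ln n)$ & \ref{thm:separable}\\
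Two items & $\Theta((1+\ln(1/\eps))^2)$ & $O((\ln\ln n)^2)$ & \ref{thm:two}\\
$m\ge3$ items, $m$ fixed & exactly $1/\eps$ & $\widetilde\Theta((\ln n)^{1-2/m})$ & \ref{thm:three}, \ref{thm:exponent}\\
\hline
\end{tabular}
\caption{Worst-case ratios for concave valuations and $\eps\in(0,1]$. Here $W(z)$ solves $W\exp(W)=z$, and $\widetilde\Theta$ hides powers of $\ln\ln n$.}
\label{tab:results}
\end{table}

For separable valuations, which include linear and capped linear ones, the items improve on cash exponentially. In this class a subsidy of a $1/\mathrm e$ fraction of the optimal welfare always achieves exact SVF, and no smaller constant does. With two items and arbitrary complementarities, the ratio is squared. With three items, the improvement disappears altogether. The reason is that a redundant group with almost no stand-alone value can hold almost the entire Shapley value, so that any exact implementation, including Moulin's, must pay out almost the whole welfare in money.

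The number of items also governs how quickly this worst case is approached as the population grows. Without money, the ratio is $\Theta(\ln n)$ for every number of items. A subsidy of $1/\ln n$ lowers it to about $(\ln n)^{1/3}$ for three items and $(\ln n)^{1/2}$ for four.

\subsection{Related Works}

The closest works are~\cite{moulin,blwz}. Moulin showed that the Shapley value passes the \emph{stand-alone test} when goods are sufficiently substitutable: no group gets more than it could produce with all the resources. Theorem~\ref{thm:separable} builds on this property, and our other theorems measure how badly it can fail. Gu et al.~\cite{gu} approximate Shapley values in diffusion auctions, where the obstacle is incentive compatibility.

Bounded subsidies have mostly been studied as a remedy for envy with indivisible items~\cite{hs,brustle,ds}. Narayan, Suzuki and Vetta~\cite{nsv} bound the transfers needed to combine envy-freeness with high welfare. In cooperative games, the cost of stability~\cite{cos} is the subsidy needed to make the core nonempty.

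Several of our techniques have precedents. Averaging over the last arrival in a random order is used in~\cite{blwz}. Biasing the order by replicating players is familiar from weighted Shapley values~\cite{ks}. The repeated zigzags in Lemma~\ref{lem:zigzag} are in the spirit of Nash's construction of $C^1$ embeddings~\cite{nash}. Enlarging a convex set by a ball to obtain a packing bound, as in Lemma~\ref{lem:packing}, goes back to Dudley~\cite{dudley} and Bronshtein and Ivanov~\cite{bi}.

\section{Preliminaries}

There is a set $N$ of $n$ agents, and there are $m$ divisible items, each in unit supply. Every valuation $v_i:[0,1]^m\to\bR_{\ge0}$ is concave, non-decreasing and continuous, with $v_i(\mathbf 0)=0$. We extend it to $\bR^m_{\ge0}$ by $v_i(x)=v_i(\min\{x,\one\})$, which preserves these properties. An allocation $\bx$ consists of bundles $x_i\ge\mathbf 0$ summing to $\one$. Define
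\[
f(S,y)=\max\Big\{\sum_{i\in S}v_i(x_i): x_i\ge\mathbf 0,\ \sum_{i\in S}x_i\le y\Big\},\qquad f(S)=f(S,\one).
\]
This function is concave in $y$ and monotone in both arguments. We assume $f(N)>0$, and for each $S$ we fix bundles $x_i(S)$ attaining $f(S)$.

Write $S-i$ for $S\setminus\{i\}$, and $\Delta_i(S)=f(S)-f(S-i)$. Let $i_1,\dots,i_n$ be a uniformly random order of the agents and $S_k=\{i_1,\dots,i_k\}$. The Shapley value $\phi_i$ is the expectation of $\Delta_i(S_k)$, where $k$ is the position of $i$. We put $\phi(A)=\sum_{i\in A}\phi_i$, so that $\phi(N)=f(N)$.

\subsection{Shapley Value Fairness with a Subsidy}

Throughout, $\eps\in(0,1]$.

\begin{definition}[Subsidized SVF]
An allocation $\bx$ with payments $t_i\ge0$ is \emph{$(\alpha,\eps)$-SVF} if
\[
\sum_{i\in N}t_i\le\eps f(N)\qquad\text{and}\qquad v_i(x_i)+t_i\ge\phi_i/\alpha\quad\text{for all }i\in N.
\]
The least $\alpha>0$ for which such a pair exists is denoted by $\alpha^*(\eps)$.
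\end{definition}

Exact SVF is attainable when $\alpha^*(\eps)\le1$. One could instead allow payments of both signs that sum to zero, with positive parts totalling at most $\eps f(N)$. Call these \emph{$\eps$-transfers}. Their positive parts form a subsidy, so our lower bounds apply to them. The upper bounds carry over as follows.

\begin{lemma}\label{lem:transfers}
If an $(\alpha,\eps)$-SVF pair exists, then some allocation with $\eps$-transfers gives each agent $i$ utility at least $\phi_i/((1+\eps)\alpha)$.
\end{lemma}
\begin{proof}
We may assume $\sum_i t_i=\eps f(N)$. Give agent $i$ the bundle $(x_i+\eps x_i(N))/(1+\eps)$ and the payment $(t_i-\eps v_i(x_i(N)))/(1+\eps)$, and apply concavity.
\end{proof}

\subsection{Reduction to Groups}

For $w\in[0,1]^N$, let $f_w=\max_{\bx}\sum_iw_iv_i(x_i)$.

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:dual}
\alpha^*(\eps)=\max_{w\in[0,1]^N}\frac{w\cdot\phi}{f_w+\eps f(N)}.
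\end{equation}
Moreover, if $\phi(A)\le\beta\max\{f(A),\eps f(N)\}$ for all $A\subseteq N$, then $\alpha^*(\eps)\le\beta(1+\ln(1/\eps))$.
\end{lemma}
\begin{proof}
The least subsidy that achieves ratio $\alpha$ is
\[
\min_{\bx}\max_{w\in[0,1]^N}\sum_iw_i\big(\phi_i/\alpha-v_i(x_i)\big)=\max_{w\in[0,1]^N}\big(w\cdot\phi/\alpha-f_w\big).
\]
The minimax theorem applies because the sum is continuous, convex in $\bx$ and linear in $w$. This proves~\eqref{eq:dual}.

Now scale so that $f(N)=1$. Fix $w$, and let $F=\max\{f_w,\eps\}\le1$ and $A_\theta=\{i:w_i\ge\theta\}$. Since $\theta f(A_\theta)\le f_w$,
\[
w\cdot\phi=\int_0^1\phi(A_\theta)\,d\theta\le\beta\int_0^1\min\{1,F/\theta\}\,d\theta=\beta F(1+\ln(1/F)).
\]
The claim follows from $\eps\le F\le f_w+\eps$.
\end{proof}

A valuation is \emph{homogeneous} if $v(\lambda x)=\lambda v(x)$ for all $x\in[0,1]^m$ and $\lambda\in[0,1]$. For such valuations we can, in effect, prescribe the arrival order.

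\begin{lemma}[Replication]\label{lem:replicate}
Let agents $1,\dots,J$ have homogeneous valuations, and put $\mu_j=\Delta_j(\{1,\dots,j\})$. For an integer $K>J$, replace agent $j$ by $K^{J-j}$ copies. The new instance has at most $K^J$ agents, and the copies of $j$ have total Shapley value at least $(1-J/K)\mu_j$. The welfare of a coalition depends only on which original agents it represents, and $f_w$ is unchanged if copies inherit weights.
\end{lemma}
\begin{proof}
If $x+x'\le\one$, then $v(x)+v(x')\le2v((x+x')/2)=v(x+x')$. Hence additional copies never increase welfare, weighted or not. The first copy of $j+1$ precedes the first copy of $j$ with probability $1/(K+1)$. So with probability at least $1-J/K$, the first copies arrive in the order $1,\dots,J$ and contribute $\mu_1,\dots,\mu_J$. All marginal contributions are non-negative.
\end{proof}

\subsection{Prices}

For $p\in\bR^m_{\ge0}$, the \emph{surplus} of agent $i$ is $s_i(p)=\max_x(v_i(x)-p\cdot x)\in[0,v_i(\one)]$. Clearly,
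\begin{equation}\label{eq:weak}
f(S,y)\le p\cdot y+\sum_{i\in S}s_i(p).
\end{equation}
If $y$ is strictly positive, then $f(S,\cdot)$ has a supergradient $p\ge\mathbf 0$ at $y$, called a \emph{clearing price}. For this price,~\eqref{eq:weak} is an equality, and each bundle of an optimal allocation attains its owner's surplus. Fix a clearing price $p(S)$ for $(S,\one)$. In particular, $\|p(S)\|_1\le f(S)$.

For $i\in S$ and $x_i=x_i(S)$, we have $f(S)\le v_i(x_i)+f(S-i,\one-x_i)$. The supergradient inequality therefore gives
\begin{equation}\label{eq:marginal}
0\le\Delta_i(S)\le v_i(x_i)-p(S-i)\cdot x_i.
\end{equation}
Finally, let $\omega_i(S)=v_i(x_i)+\|x_i\|_1$. If $f(A)\le1$, then
\begin{equation}\label{eq:size}
\sum_{i\in A\cap S}\Delta_i(S)\le1\qquad\text{and}\qquad\sum_{i\in A\cap S}\omega_i(S)\le m+1.
\end{equation}

\section{Subsidized Fairness for Three or More Items}

We first determine the worst case over all populations, and then its dependence on $n$.

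\subsection{Arbitrarily Many Agents}

\begin{theorem}\label{thm:three}
For every $\eta>0$, there is an instance with three items and homogeneous concave valuations, and a group $A$, such that
\[
f(N\setminus A)=f(N),\qquad f(A)\le\eta f(N),\qquad\phi(A)\ge(1-\eta)f(N).
\]
Consequently, for every $m\ge3$, the supremum of $\alpha^*(\eps)$ over instances with $m$ items and any number of agents is $1/\eps$.
\end{theorem}

In the construction, members of $A$ alternate with agents who set prices. Each member of $A$ makes a profit at the current prices and is then made redundant by the next price setter.

\begin{lemma}\label{lem:schedule}
Let $p_1,\dots,p_{J+1}\in\bR^m_{\ge0}$. For $j\le J$, let $g_j>0$ and let $u_j\in[0,1]^m$ be a nonzero bundle with $u_j(m)=0$. Suppose that
\begin{equation}\label{eq:schedule}
u_j\cdot(p_l-p_j)\ge g_j\quad\text{and}\quad(\one-u_j)\cdot(p_l-p_j)\ge0\qquad\text{for all }j<l.
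\end{equation}
Then there are agents $b_1,a_1,\dots,b_J,a_J,b_{J+1}$ with homogeneous concave valuations such that, in this order, $a_j$ has marginal contribution at least $g_j$. Moreover,
\[
f(N)=f(\{b_{J+1}\})=\|p_{J+1}\|_1,\qquad f(\{a_1,\dots,a_J\})\le\sum_{e<m}p_{J+1}(e).
\]
\end{lemma}
\begin{proof}
For $x\in[0,1]^m$, define
\[
v_{b_j}(x)=\min_{l\ge j}p_l\cdot x,\qquad v_{a_j}(x)=(p_j\cdot u_j+g_j)\max\{\lambda:\lambda u_j\le x\}.
\]
For $j<l$, the first condition gives $v_{a_j}(x)\le\sum_{e<m}p_l(e)x(e)$. Hence all agents up to and including $b_l$ have valuations at most $p_l\cdot x$. Taking $l=J+1$ proves the last two claims.

It also follows that the predecessors of $a_j$ have welfare at most $\|p_j\|_1$. When $a_j$ arrives, give $u_j$ to her and $\one-u_j$ to $b_j$. By the second condition, $b_j$ obtains $p_j\cdot(\one-u_j)$. The welfare is thus at least $\|p_j\|_1+g_j$.
\end{proof}

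We want the profits $g_j$ to account for all the growth of $\|p_j\|_1$, while the prices of the first two items stay bounded. This is a problem in the plane.

A \emph{chain} consists of points $z_1,\dots,z_{J+1}$ and vectors $u_1,\dots,u_J$, all in $(0,1)^2$. Its $j$-th step goes from $z_j$ to $z_{j+1}$ and has \emph{gain} $g_j=u_j\cdot(z_{j+1}-z_j)$. We require $g_j>0$ and
\begin{equation}\label{eq:chain}
0<u_j\cdot(z_l-z_{j+1})<g_{j+1}+\dots+g_{l-1}\qquad\text{for all }l>j+1.
\end{equation}

\begin{lemma}\label{lem:zigzag}
There are chains with arbitrarily large total gain.
\end{lemma}
\begin{proof}
A single step with positive gain is a chain. We show that any step $j$ can be replaced by several steps of total gain $\frac54g_j$, leaving the other steps unchanged. Doing this to each step in turn multiplies the total gain by $5/4$, and the process can be repeated.

Write $u=u_j$ and $g=g_j$. Choose $\xi\ne\mathbf 0$ with $u\cdot\xi=0$. Since $g>0$, the vectors $\xi$ and $z_{j+1}-z_j$ are linearly independent. So there is $\zeta$ with $\zeta\cdot\xi=1$ and $\zeta\cdot(z_{j+1}-z_j)=0$. For a large even integer $K$, put $d=g/(2K)$ and $\tau=\sqrt{d/2}$. For $0\le k\le K$, let
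\[
\lambda_k=\frac{K+k}{2K},\qquad y_k=z_j+\lambda_k(z_{j+1}-z_j)+(k\bmod2)\,\tau\xi.
\]
First go from $z_j$ to $y_0$ with vector $u$, gaining $g/2$. Then, for $k=1,\dots,K$, go from $y_{k-1}$ to $y_k$ with vector $u^k=u+(-1)^{k+1}\tau\zeta$, gaining $d+\tau^2=3d/2$. We end at $y_K=z_{j+1}$ with total gain $5g/4$. The new steps gain at least $\lambda_kg$ up to $y_k$, and at least $(1-\lambda_k)g$ after it.

As $K\to\infty$ we have $\tau\to0$, so the new points and vectors lie in $(0,1)^2$ for large $K$. It remains to check~\eqref{eq:chain} for each step and each point beyond its end.

\begin{enumerate}
\item \emph{An old step and an old point.} The middle term is unchanged, and the right side does not decrease.

\item \emph{A new step ending at $y_k$, and a point $y_l$ with $l>k$.} The right side is $\frac32(l-k)d$. The middle term is $(l-k)d$ if $k=0$ or $l-k$ is even, and $(l-k)d-d/2$ otherwise.

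\item \emph{An old step $h<j$ and a point $y_k$.} The inequalities
\[
0\le u_h\cdot\big(z_j+\lambda(z_{j+1}-z_j)-z_{h+1}\big)\le g_{h+1}+\dots+g_{j-1}+\lambda g
\]
hold at $\lambda=0$ and hold strictly at $\lambda=1$. They are affine in $\lambda$, so they hold on $[1/2,1]$ with a margin independent of $K$. This margin absorbs the displacement $\tau\xi$.

\item \emph{A new step ending at $y_k$, and a point $z_l$ with $l>j+1$.} The middle term is $(1-\lambda_k)g+u\cdot(z_l-z_{j+1})+O(\tau)$, uniformly in $k$. The right side is at least $(1-\lambda_k)g+g_{j+1}+\dots+g_{l-1}$. The strict inequalities~\eqref{eq:chain} for the old step $j$ absorb the error.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take a chain with total gain $G$, and set $P_j=2+g_1+\dots+g_{j-1}$. Use the prices $p_j=(z_j,P_j-\|z_j\|_1)\in\bR^3_{\ge0}$ and the bundles $(u_j,0)$. By~\eqref{eq:chain},
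\[
g_j\le u_j\cdot(z_l-z_j)\le P_l-P_j\qquad\text{for all }j<l,
\]
which is~\eqref{eq:schedule}. Apply Lemmas~\ref{lem:schedule} and~\ref{lem:replicate}, and let $A$ consist of all copies of $a_1,\dots,a_J$. Then $f(N\setminus A)=f(N)=G+2$ and $f(A)\le2$. For large $K$ we also have $\phi(A)\ge G-1$. Taking $G$ large proves the first claim.

With $w$ the indicator of $A$,~\eqref{eq:dual} gives $\alpha^*(\eps)\ge(1-\eta)/(\eta+\eps)$. For $m>3$, add worthless items. Conversely, the payments $t_i=\eps\phi_i$ always achieve ratio $1/\eps$.
\end{proof}

\subsection{Dependence on the Number of Agents}

In this subsection $m\ge3$ is fixed, and implicit constants may depend on it. We write $|\cdot|$ for the Euclidean norm.

\begin{theorem}\label{thm:exponent}
Fix $m\ge3$. Every instance with $m$ items and $n\ge3$ agents with concave valuations satisfies
\[
\alpha^*(\eps)=O\Big((\ln n)^{1-2/m}\,\ln^5\frac{2\ln n}{\eps}\Big).
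\]
For all large $n$ and all $\eps\le1/\ln n$, some instance with $m$ items and $n$ agents has
\[
\alpha^*(\eps)=\Omega\big((\ln n/\ln\ln n)^{1-2/m}\big).
\]
\end{theorem}

For the upper bound, we examine the market at a sequence of growing population sizes. A bundle that is profitable at one size must be more expensive at all much larger sizes, and the total price nearly never falls. The next lemma bounds the length of such a sequence. Let $\kappa=2\sqrt m$ and $c_0=1/(16\kappa)$.

\begin{lemma}\label{lem:packing}
Let $R\ge2$ and $\delta\in(0,1]$. Suppose that $p_j,u_j\in\bR^m_{\ge0}$, for $j=1,\dots,J$, satisfy $\|u_j\|_1\le1$, $p_j\cdot u_j\le1$ and $\|p_j\|_1\le R$. Suppose also that
\[
u_j\cdot(p_l-p_j)\ge\delta\quad\text{and}\quad\|p_l\|_1\ge\|p_j\|_1-c_0\delta\qquad\text{for all }j<l.
\]
Then $J=O\big(\delta^{-m/2}(\ln R)^m\ln(2/\delta)\big)$.
\end{lemma}
\begin{proof}
Let $a_j(e)$ be the largest power of two not exceeding $\max\{1,p_j(e)\}$. There are $O((\ln R)^m)$ possible vectors $a_j$, and we restrict attention to the indices sharing one vector $a$. Divide $p_j(e)$ by $a(e)$ and multiply $u_j(e)$ by $a(e)$. The products $u_j\cdot p_l$ are unchanged. All coordinates now lie in $[0,2]$, so all vectors have length at most $\kappa$.

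Decompose the rescaled vectors orthogonally as $p_j=(z_j,y_j)$ and $u_j=(b_j,\beta_j)$. Here $z_j,b_j\in a^\perp\cong\bR^{m-1}$, and the last coordinate is along $a/|a|$. Then $y_j$ is the original total price divided by $|a|\ge1$. So for $j<l$,
\[
b_j\cdot(z_l-z_j)+\beta_j(y_l-y_j)\ge\delta,\qquad y_l-y_j\ge-c_0\delta.
\]

Split the indices into $O(\ln(2/\delta))$ further classes: one with $|b_j|\le\delta/(4\kappa)$, and dyadic classes with $|b_j|\in(r/2,r]$, where $r\le\kappa$. In the first class, drop the term with $b_j$, which is at most $\delta/2$, and put $r=0$. In a dyadic class, multiply the first inequality by $r/|b_j|$. Within any one class we obtain
\[
r\nu_j\cdot(z_l-z_j)+\beta_j'(y_l-y_j)\ge\delta/2,
\]
where $\nu_j$ is a unit vector and $|\beta'_j|\le2\kappa$. Replacing $\beta_j'$ by $2\kappa$ lowers the left side by at most $4\kappa c_0\delta=\delta/4$. Thus
\begin{equation}\label{eq:caps}
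r\nu_j\cdot(z_l-z_j)+2\kappa(y_l-y_j)\ge\delta/4.
\end{equation}

Let $B_j\subset\bR^{m-1}$ be the ball with center $rz_j$ and radius $1+2\kappa(\kappa-y_j)\ge1$. The left side of~\eqref{eq:caps} equals $\min_{z\in B_l}\nu_j\cdot z-\min_{z\in B_j}\nu_j\cdot z$. Hence the cap of $B_j$ of depth $\delta/4$ in direction $-\nu_j$ has an interior that misses all later balls of the class. These caps have disjoint interiors, each has volume $\Omega(\delta\cdot\delta^{(m-2)/2})$, and all lie in a ball of radius $O(1)$. The class therefore has $O(\delta^{-m/2})$ members.
\end{proof}

\begin{lemma}\label{lem:groupm}
Let $n\ge3$, $L=1+\ln n$ and $R\ge2$. If $f(A)\le1$ and $f(N)\le R$, then $\phi(A)=O(L^{1-2/m}\ln^4(LR))$.
\end{lemma}
\begin{proof}
Let $D_k=\sum_{i\in A\cap S_k}\Delta_i(S_k)$ for $k\le n$, and $D_k=0$ for $k>n$. By~\eqref{eq:size}, $D_k\le1$. Given $S_k$, the agent $i_k$ is uniform in $S_k$, so $\phi(A)=\sum_k\E[D_k]/k$. With $K=\lceil RL^4/c_0\rceil$,
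\[
\phi(A)\le2\int_1^\infty\E[D_{\lfloor x\rfloor}]\frac{dx}x=2\int_1^K\E\Big[\sum_{j\ge0}D_{\lfloor xK^j\rfloor}\Big]\frac{dx}x.
\]
Since $\ln K=O(\ln(LR))$, it suffices to prove
\begin{equation}\label{eq:sparse}
\E\Big[\sum_{j=1}^JD_{k_j}\Big]=O(L^{1-2/m}\ln^3(LR))
\end{equation}
for all $k_1,\dots,k_J\in\{1,\dots,n\}$ with $k_{j+1}\ge Kk_j$. Note that $J\le L$. Write $T_j=S_{k_j}$.

\paragraph{Choosing representatives.}
We process $j=J,\dots,1$, marking some indices and assigning a price $p_j$ to each marked one. For $i\in T_j$, let $r_{ij}$ be the sum of $s_i(p_l)$ over marked $l>j$. Mark $j$ if some $i\in A\cap T_j$ has $\Delta_i(T_j)>r_{ij}$. Among these agents, choose the one maximizing $(\Delta_i(T_j)-r_{ij})/\omega_i(T_j)$, with a fixed rule for ties. Call the maximum $\delta_j\in(0,1]$, and set
\[
p_j=p(T_j-i),\qquad u_j=x_i(T_j)/\omega_i(T_j).
\]
For unmarked $j$, put $\delta_j=0$. With $Z=\sum_j\sum_{i\in T_j}r_{ij}$,~\eqref{eq:size} gives
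\begin{equation}\label{eq:represent}
\sum_jD_{k_j}\le Z+(m+1)\sum_j\delta_j.
\end{equation}

\paragraph{Bounding the error.}
For marked $l$, the price $p_l$ clears $T_l$ with one agent removed, so $\sum_{i\in T_l}s_i(p_l)\le2R$. The mark and the price at $l$ are determined by $T_l,\dots,T_J$. Given these sets, each $T_j$ with $j<l$ is a uniform $k_j$-subset of $T_l$. So each pair $j<l$ adds at most $2R/K$ to $\E[Z]$, and $\E[Z]\le RL^2/K\le c_0/L^2$. The event $Z>c_0/L$ has probability at most $1/L$, and thus contributes at most $1$ to~\eqref{eq:sparse}.

\paragraph{Counting.}
Suppose $Z\le c_0/L$. For marked $j$, we have $\|u_j\|_1\le1$ and $\|p_j\|_1\le R$, and~\eqref{eq:marginal} gives $p_j\cdot u_j\le1$. Let $l>j$ also be marked, and let $i$ be the agent chosen at $j$, with bundle $x_i$. Combining $p_l\cdot x_i\ge v_i(x_i)-r_{ij}$ with~\eqref{eq:marginal} yields $u_j\cdot(p_l-p_j)\ge\delta_j$. By~\eqref{eq:weak}, we also have $\|p_j\|_1\le f(T_j)\le\|p_l\|_1+Z$.

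For each $\delta\in[1/L,1]$, Lemma~\ref{lem:packing} therefore bounds the number of indices with $\delta_j\ge\delta$ by $Q\delta^{-m/2}$, where $Q=O(\ln^{m+1}(LR))$. Hence
\[
\sum_j\delta_j\le1+\int_0^\infty\min\{L,Q\delta^{-m/2}\}\,d\delta=1+\frac m{m-2}\,Q^{2/m}L^{1-2/m}.
\]
As $2(m+1)/m\le3$, this and~\eqref{eq:represent} prove~\eqref{eq:sparse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
For the upper bound, fix $A$ and scale so that $\max\{f(A),\eps f(N)\}=1$. Apply Lemma~\ref{lem:groupm} with $R=2/\eps$, and then Lemma~\ref{lem:dual}.

For the lower bound, take an integer $s\ge2$. List the $s^m$ pairs
\[
(\sigma_j,h_j)\in\Big\{0,\frac1s,\dots,\frac{s-1}s\Big\}^{m-2}\times\Big\{0,\frac1{2s^2},\dots,\frac{s^2-1}{2s^2}\Big\}
\]
in non-decreasing order of $h_j$. Put $u_j=(\sigma_j,1,0)$ and $p_j=(\one-\sigma_j,\ h_j+|\sigma_j|^2/2,\ mj)$. For $j<l$,
\[
u_j\cdot(p_l-p_j)=\frac{|\sigma_l-\sigma_j|^2}2+h_l-h_j\ge\frac1{2s^2},\qquad(\one-u_j)\cdot(p_l-p_j)\ge m-(m-2)>0.
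\]
Apply Lemma~\ref{lem:schedule} with $J=s^m-1$ and $g_j=1/(2s^2)$, and then Lemma~\ref{lem:replicate} with $K=4s^m$. We obtain an instance with at most $(4s^m)^{2s^m}$ agents, and a group $A$ with
\[
\phi(A)\ge s^{m-2}/8,\qquad f(A)\le2m,\qquad f(N)\le2ms^m.
\]
Take the largest $s$ with $(4s^m)^{2s^m}\le n$, and pad the instance with agents of zero valuation. Then $s^m=\Theta(\ln n/\ln\ln n)$ and $\eps s^m\le1$. By~\eqref{eq:dual}, $\alpha^*(\eps)\ge s^{m-2}/(32m)$.
\end{proof}

\section{Subsidized Fairness in Special Cases: Refined Bounds}

We now give two settings in which the ratio is polylogarithmic in $1/\eps$, however many agents there are.

\subsection{Separable Valuations}

A valuation is \emph{separable} if $v_i(x)=\sum_ev_{ie}(x(e))$. With one item, every valuation is separable.

\begin{theorem}\label{thm:separable}
If $f$ is submodular, and in particular if the valuations are separable and concave, then $\alpha^*(\eps)\le W(1/\eps)$. Over all population sizes, this bound is tight even for one item and linear valuations.
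\end{theorem}
\begin{proof}
For separable valuations, let $d_{ie}(r)$ be the length of the subset of $[0,1]$ on which $v_{ie}'>r$. Allocating each item by marginal value gives
\[
f(S)=\sum_e\int_0^\infty\min\Big\{1,\sum_{i\in S}d_{ie}(r)\Big\}\,dr,
\]
which is submodular. Write $W=W(1/\eps)$, so that $\exp(-W)=W\eps$.

\paragraph{Upper bound.}
By submodularity, deleting the agents outside $A$ from an order can only increase the marginal contributions of those in $A$. Thus $\phi(A)\le f(A)$. Scale so that $f(N)=1$. As in Lemma~\ref{lem:dual}, for $F=f_w$ we get
\[
w\cdot\phi\le\int_0^1\min\{1,F/\theta\}\,d\theta=F(1+\ln(1/F))\le WF+\exp(-W)=W(F+\eps).
\]
The last inequality bounds a concave function of $F$ by its tangent at $\exp(-W)$. Now apply~\eqref{eq:dual}.

\paragraph{Lower bound.}
Let $F=\exp(-W)$. For $j=0,\dots,J$, agent $j$ has valuation $F^{1-j/J}x$ and weight $w_j=F^{j/J}$. Then $f(N)=1$ and $f_w=F$. The marginal contributions $\mu_j$ in this order satisfy
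\[
w\cdot\mu=F+JF(1-F^{1/J})\longrightarrow F(1+W)=W(F+\eps)\qquad\text{as }J\to\infty.
\]
Lemma~\ref{lem:replicate} and~\eqref{eq:dual} complete the proof.
\end{proof}

Since $W(\mathrm e)=1$, the worst-case subsidy needed for exact SVF in this class is $f(N)/\mathrm e$.

\subsection{Two Items}

\begin{theorem}\label{thm:two}
The supremum of $\alpha^*(\eps)$ over instances with two items, concave valuations and any number of agents lies between $\frac1{40}(1+\ln(1/\eps))^2$ and $156(1+\ln(1/\eps))^2$.
\end{theorem}

Every bundle of two items is a multiple of the basket $\one$ plus an amount of a single item. The price of the basket tracks the current welfare, which only rises, and what remains is a market with one item. We make this precise with a potential function.

Fix a group $A$ with $f(A)\le1$, and let $\one_e$ be the unit vector of item $e\in\{1,2\}$. For $T\subseteq N$, $q\ge2$ and $\theta\in\bR$, define
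\[
\Psi_e(T,q,\theta)=\max_{c\ge\max\{0,-\theta\}}\big(f(T\cap A,\,c\one+\theta\one_e)-qc\big).
\]
This is the profit of $T\cap A$ when it owns $\theta$ units of item $e$ and buys baskets at price $q$. It is concave in $\theta$ and non-decreasing in $T$.

For $\theta\in[0,3]$, an optimal $c$ satisfies $0\le\Psi_e\le c+3-qc$, because $f(A,(c+3)\one)\le c+3$. Hence $\Psi_e\le3$ and $c\le6/q$. Raising the price from $q$ to $q'$ thus costs at most $6(q'-q)/q$. Subdividing $[q,q']$, we obtain
\begin{equation}\label{eq:lipschitz}
0\le\Psi_e(T,q,\theta)-\Psi_e(T,q',\theta)\le6\ln(q'/q)\qquad(2\le q\le q',\ 0\le\theta\le3).
\end{equation}
Our potential is $\Psi(T,q)=\Psi_1(T,q,3)+\Psi_2(T,q,3)\in[0,6]$. To control the gap between the basket price and the welfare, let
\[
\bar f(S)=f(S,2\cdot\one)\in[f(S),2f(S)],\qquad\rho(S)=\sum_{j\in S}\frac{\bar f(S)-\bar f(S-j)}{\bar f(S)}.
\]

\begin{lemma}\label{lem:static}
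If $i\in S\cap A$ and $q=f(S)\ge4$, then
\[
\Delta_i(S)\le\Psi(S,q)-\Psi(S-i,q)+48\,\rho(S)\,\omega_i(S).
\]
\end{lemma}
\begin{proof}
Write $T=S-i$, $p=p(T)$, $P=\|p\|_1\le q$, $\rho=\rho(S)$ and $x_i=x_i(S)$.

We first compare $P$ with $q$. Let $\bar p$ be a clearing price for $(S,2\cdot\one)$. By~\eqref{eq:weak}, we have $s_j(\bar p)\le\bar f(S)-\bar f(S-j)$ for $j\in S$, and $2f(S)-\bar f(S)\le\sum_{j\in S}s_j(\bar p)$. Therefore $2f(S)-\bar f(S)\le\rho\bar f(S)$. Since also $\bar f(T)\le f(T)+P\le q+P$,
\[
q-P\le\big(2f(S)-\bar f(S)\big)+\big(\bar f(S)-\bar f(T)\big)\le2\rho\bar f(S)\le4\rho q.
\]
If $\rho\ge1/8$, the lemma follows from $\Delta_i(S)\le\omega_i(S)$. So assume $\rho<1/8$. Then $P\ge q/2\ge2$ and $q-P\le8\rho P$.

By symmetry, let $x_i=c\one+\theta\one_1$ with $c\ge0$ and $\theta\in[0,1]$. Put $\psi_r(z)=\Psi_1(T,r,z)$. By~\eqref{eq:weak}, for every real $z$,
\[
\psi_P(z)-p(1)z\le\sum_{j\in T\cap A}s_j(p).
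\]
Let $u=\sum_{j\in T\cap A}x_j(T)$. Equality holds at $z=u(1)-u(2)\le1$, since buying $u(2)$ baskets then yields the bundle $u$. The left side is concave, so it is non-increasing on $[1,\infty)$. In particular, $\psi_P(2)-\psi_P(1)\le p(1)$. Concavity and~\eqref{eq:lipschitz} now give
\[
\psi_q(3)-\psi_q(3-\theta)\le\theta\big(\psi_q(2)-\psi_q(1)\big)\le\theta\big(p(1)+48\rho\big).
\]
Giving $x_i$ to agent $i$ shows that $\Psi_1(S,q,3)\ge v_i(x_i)-qc+\psi_q(3-\theta)$. As $p\cdot x_i=Pc+p(1)\theta$, we conclude that
\[
\Psi(S,q)-\Psi(T,q)\ge v_i(x_i)-p\cdot x_i-(q-P)c-48\rho\theta.
\]
By~\eqref{eq:marginal}, $v_i(x_i)-p\cdot x_i\ge\Delta_i(S)$ and $(q-P)c\le8\rho Pc\le8\rho v_i(x_i)$. Finally, $\theta\le\|x_i\|_1$.
\end{proof}

\begin{lemma}\label{lem:grouptwo}
With two items, if $f(A)\le1\le f(N)=R$, then $\phi(A)\le156(1+\ln R)$.
\end{lemma}
\begin{proof}
We may assume $R\ge4$. Let $q_k=f(S_k)$, and let $k_0$ be the first index with $q_k\ge4$. The arrivals before $k_0$ contribute at most $4$ in total. To the remaining arrivals from $A$ we apply Lemma~\ref{lem:static}. Telescoping and~\eqref{eq:lipschitz} give
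\[
\sum_{k\ge k_0}\big(\Psi(S_k,q_k)-\Psi(S_{k-1},q_k)\big)\le6+12\sum_{k>k_0}\ln\frac{q_k}{q_{k-1}}\le6+12\ln R.
\]

For the error terms, condition on $S_k$, which determines whether $k\ge k_0$. The agent $i_k$ is uniform in $S_k$. By~\eqref{eq:size}, the expected error at step $k\ge k_0$ is at most
\[
\frac{144\,\rho(S_k)}k=144\,\E\Big[1-\frac{\bar f(S_{k-1})}{\bar f(S_k)}\,\Big|\,S_k\Big].
\]
For every order,
\[
\sum_{k\ge k_0}\Big(1-\frac{\bar f(S_{k-1})}{\bar f(S_k)}\Big)\le1+\ln\frac{\bar f(N)}{\bar f(S_{k_0})}\le1+\ln R.
\]
Altogether, $\phi(A)\le10+12\ln R+144(1+\ln R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For the upper bound, fix $A$ and scale so that $\max\{f(A),\eps f(N)\}=1$. Then $1\le f(N)\le1/\eps$. By Lemma~\ref{lem:grouptwo}, we may take $\beta=156(1+\ln(1/\eps))$ in Lemma~\ref{lem:dual}.

For the lower bound, let $H=\lfloor\log_2(1/\eps)\rfloor$. The agents arrive in phases $l=0,\dots,H$. Phase $l$ consists of $b_l,a_{l,0},\dots,a_{l,l}$ in this order, where
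\[
v_{b_l}(x)=2^lx(2),\qquad v_{a_{l,k}}(x)=\min\{2^kx(1),\,2^{l+1}x(2)\}.
\]
The valuation of $b_l$ dominates all earlier ones, so the welfare after her arrival is $2^l$. After $a_{l,k}$ arrives, all valuations present are at most $2^{k-1}x(1)+2^lx(2)$. The welfare is then exactly $2^l+2^{k-1}$, attained by giving $(1,2^{k-l-1})$ to $a_{l,k}$ and the rest to $b_l$. Hence $a_{l,k}$ contributes at least $2^{k-2}$.

Give $a_{l,k}$ weight $2^{-k}$ and $b_l$ weight $0$. Then $f_w\le1$ and $\eps f(N)\le3/2$, and the weighted contributions sum to at least $(H+1)(H+2)/8$. By Lemma~\ref{lem:replicate} and~\eqref{eq:dual}, the supremum is at least
\[
\frac{(H+1)(H+2)}{20}\ge\frac{(1+\ln(1/\eps))^2}{40}.\qedhere
\]
\end{proof}

\section{Conclusion}

We determined how a limited amount of money affects the worst-case approximation of Shapley value fairness under concave valuations. With separable valuations or two items, the items improve exponentially on the guarantee of cash alone. With three or more items they give no improvement over unbounded populations, although for fixed $m$ a subsidy of $1/\ln n$ still lowers the exponent of $\ln n$ from $1$ to $1-2/m$.

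Two gaps remain. We do not know the leading constant for two items. For $m\ge3$, the bounds of Theorem~\ref{thm:exponent} differ by powers of $\ln\ln n$ at $\eps=1/\ln n$, and the joint dependence on $n$ and $\eps$ over the full range is open.

\end{document}
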